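# How many moments does the Robbins-Monro estimator of a scalar deformation parameter need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fraysse, Lescornel and Loubes estimate the real parameter of a deformation from noiseless pairs by a projected Robbins-Monro algorithm. They assume a fourth moment for the derivative of the inverse deformation with respect to the parameter. We determine how far this assumption can be weakened by changing only the steps. Firstly, under a nondegeneracy condition, one explicit sequence of restarted steps converges almost surely as soon as a first moment is finite, at a rate which can be made arbitrarily close to geometric. The gradient need not be integrable. Secondly, we show that a deterministic sequence chosen independently of the model can do no better, either for the moment or for the rate. If its steps are nonincreasing or tend to zero, the critical moment has order two. Finally, for the Box-Cox transformation of a Pareto variable of index $\alpha$, our steps converge when $\alpha>1$, whereas no predictable steps converge when $\alpha<1$.

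## 1. INTRODUCTION

Transformations such as that of Box and Cox [4] are often applied to data with heavy tails. It is therefore natural to ask how heavy the tails may be before a recursive estimator of the transformation breaks down.

Fraysse, Lescornel and Loubes [6] observe independent and identically distributed pairs $(\varepsilon_n,X_n)$ with
$$X_n=\varphi_\theta(\varepsilon_n).$$
They estimate $\theta$ by a Robbins-Monro algorithm [15] for the contrast
$$M(t)=\mathbb E\big[(\varphi_t^{-1}(X)-\varepsilon)^2\big].$$
Let $D$ be the supremum of $|\partial_t\varphi_t^{-1}(X)|$ over the parameter interval. Their almost sure convergence theorem requires decreasing steps, a sign condition on $M'$, and $\mathbb E[D^4]<\infty$.

On the one hand, stochastic approximation with infinite variance has been much studied since then. Nguyen, Nguyen, Nguyen and Maguluri [14] prove almost sure convergence when the noise, possibly multiplicative, has a moment of order $p>1$. Rates and tail asymptotics under such moments are given in [17] and [11]. Here the gradient is quadratic in the derivative of $\varphi_t^{-1}$, so these assumptions correspond to more than two moments of that derivative. Below two moments, the mean gradient on which this theory rests may not exist.

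On the other hand, a scalar linear recursion with constant step $\gamma$ and random curvature $A$ is stable when $\mathbb E\log|1-\gamma A|<0$. This criterion is classical [5], [13]. It is used for stochastic gradient descent in [8], and for cyclic steps in [7], where negativity of the Lyapunov exponent is a hypothesis. It is noted in [16] that it can hold with infinite variance. The criterion does not say when stabilizing steps exist, nor whether one sequence can serve for all models.

We answer both questions for the algorithm of [6], within the class of nondegenerate models defined in Section 2.

| Steps | Sufficient | Not sufficient |
|---|---|---|
| one nonincreasing sequence, or one tending to zero | $\mathbb E[D^2]<\infty$, with the sign condition of [6] | $\mathbb E[D^p]<\infty$, for any $p<2$ |
| one deterministic sequence | $\mathbb E[D]<\infty$ | $\mathbb E[\psi(D)]<\infty$, for any nondecreasing $\psi(r)=o(r)$ |
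| steps depending on the model and on the past | $\mathbb P(D>r)=o(1/r)$ | $\mathbb P(D>r)=O(1/r)$ |

The second line is the main result. Our sequence repeats the steps $1,1/4,1/9,\dots$, which contract on average because of Euler's formula
$$\prod_{k\ge1}\Big(1-\frac{r^2}{k^2}\Big)=\frac{\sin\pi r}{\pi r}.\tag{1.1}$$
Steps which do not tend to zero are admissible because the noise vanishes at $\theta$. The same feature makes the central limit theorem of [6] degenerate.

Several ideas are borrowed. Taking the steps to be the inverse zeros of a well chosen polynomial goes back to Young [18], see also [1], and restarts are common in machine learning [12]. The closest work in method is that of Altschuler and Parrilo [2], following Kalousek [9]. They use logarithmic potentials to show that random steps improve the dependence on the condition number $\kappa$ to $\sqrt\kappa$, and they use random curvatures for lower bounds. Their curvature lies in a known compact subinterval of $]0;\infty[$. Ours has an unknown law, may change sign and need not be integrable. The passage from two moments to one is a counterpart of their square root. It also reflects the critical order $1/2$ in Wiman's minimum modulus theorem [3, Chapter 3], although we do not use that theorem.

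The paper is organized as follows. Section 2 sets out the model. The convergence results are stated in Section 3 and the lower bounds in Section 4. Section 5 treats the Box-Cox and arcsinh transformations. The proofs are given in Sections 6 and 7.

## 2. DESCRIPTION OF THE MODEL AND THE ALGORITHM

A *model* consists of an interval $[a;b]$, a point $\theta\in\,]a;b[$, a family $(\varphi_t)_{t\in[a;b]}$ and the law of $\varepsilon$. We write $g_t=\varphi_t^{-1}$ and denote by $\partial$ the derivative in $t$. We keep the first two hypotheses of [6].

**(H1)** Each $\varphi_t$ is an increasing bijection between two fixed subsets $I_1$ and $I_2$ of $\mathbb R$.

**(H2)** For all $x\in I_2$, the function $t\mapsto g_t(x)$ is continuously differentiable on $[a;b]$.

Let $\pi_{[a;b]}$ be the projection on $[a;b]$. From a deterministic $\widehat\theta_0\in[a;b]$, the algorithm is
$$\widehat\theta_{n+1}=\pi_{[a;b]}\Big(\widehat\theta_n-2\gamma_{n+1}\,\partial g_{\widehat\theta_n}(X_{n+1})\big(g_{\widehat\theta_n}(X_{n+1})-\varepsilon_{n+1}\big)\Big).\tag{2.1}$$
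Set $\Delta_n=\widehat\theta_n-\theta$ and
$$A(t,x)=2\,\partial g_t(x)\int_0^1\partial g_{\theta+u(t-\theta)}(x)\,du.\tag{2.2}$$
This function is continuous in $t$. Since $\varepsilon_n=g_\theta(X_n)$, we have
$$|\Delta_{n+1}|\le\big|1-\gamma_{n+1}A(\widehat\theta_n,X_{n+1})\big|\,|\Delta_n|,\tag{2.3}$$
with equality when $\widehat\theta_{n+1}\in\,]a;b[$. Our nondegeneracy condition is the following.

**(H3)** For all $t\in[a;b]$, $\mathbb P(A(t,X)>0)>0$.

Finally, put
$$D=\sup_{t\in[a;b]}|\partial g_t(X)|,\qquad D_\delta=\sup_{t\in[a;b],\,|t-\theta|\le\delta}|\partial g_t(X)|.$$

**Remark 2.1.** If $\mathbb E[D^2]<\infty$, then $M'(t)=(t-\theta)\mathbb E[A(t,X)]$ and $M''(\theta)=\mathbb E[A(\theta,X)]$. The sign condition of [6] is $(t-\theta)M'(t)>0$ for $t\ne\theta$. Together with $M''(\theta)>0$, it implies (H3). Positivity of $M''(\theta)$ is needed in [6] only for the rate, whereas we need (H3) at $t=\theta$ for convergence as well. Away from $\theta$, (H3) is weaker than the sign condition.

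We call *scale model* the case $\varphi_t(x)=x/t$ on $\mathbb R$, with $[a;b]=[1;3]$, $\theta=2$ and an atomless law for $\varepsilon$. It satisfies (H1) to (H3), with $D=|\varepsilon|/2$ and $A(t,X)=A=\varepsilon^2/2$. Every atomless law on $]0;\infty[$ can be obtained for $A$. The scale model is *bounded* if $\varepsilon$ is bounded.

## 3. ESTIMATION OF THE PARAMETER $\theta$

Fix a nondecreasing sequence $(N_i)$ of positive integers, and let $m_i$ be the largest power of two dividing $i$. The *restarted steps* are arranged in stages $i=1,2,\dots$ Stage $i$ consists of one harmonic run followed by $2^i$ quadratic runs:
$$\underbrace{1,\ \frac12,\ \frac13,\ \dots,\ \frac1{m_i}}_{\text{once}},\qquad\underbrace{1,\ \frac14,\ \frac19,\ \dots,\ \frac1{N_i^2}}_{2^i\text{ times}}.\tag{3.1}$$
The harmonic runs bring the estimator near $\theta$, and the quadratic runs make it converge.

**Theorem 3.1.** *Assume (H1) to (H3) and $\mathbb E[D_{\delta_0}]<\infty$ for some $\delta_0>0$. Use the steps (3.1) with $N_i\to\infty$. Then $\widehat\theta_n\to\theta$ almost surely, from any initial value. Moreover, there is a constant $c>0$, depending on the model, such that almost surely, for all $n$ large enough,*
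$$|\widehat\theta_n-\theta|\le\exp(-cn/N_n).\tag{3.2}$$

These steps do not depend on the model, and $N_n$ may tend to infinity as slowly as one wishes. If the length of the quadratic runs may depend on the model, slightly less than a first moment is enough.

**Theorem 3.2.** *Assume (H1) to (H3), $\mathbb E[\log(1+D_{\delta_0})]<\infty$ for some $\delta_0>0$, and*
$$\lim_{r\to\infty}r\,\mathbb P\big(|\partial g_\theta(X)|>r\big)=0.\tag{3.3}$$
*Use the steps (3.1) with $N_i=N$ for all $i$. If $N$ is large enough, there is $c>0$ such that, from any initial value, almost surely $|\widehat\theta_n-\theta|\le\exp(-cn)$ for all $n$ large enough.*

**Remark 3.1.** Theorem 3.1 applies to a scale model with $\mathbb E|\varepsilon|<\infty$ and $\mathbb E[\varepsilon^2]=\infty$, although $M(t)=\infty$ for every $t\neq\theta$. Both theorems are asymptotic: we do not bound the random time after which the rates hold.

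For comparison, we record what the usual truncation method (see [10]) gives for decreasing steps. We claim no novelty for it.

**Proposition 3.3.** *Assume (H1), (H2), $\mathbb E[D^2]<\infty$ and $(t-\theta)M'(t)>0$ for $t\ne\theta$. With $\gamma_n=1/n$, $\widehat\theta_n\to\theta$ almost surely.*

The proofs are given in Section 6.

## 4. LOWER BOUNDS

We say that the steps *fail* on a model if
$$\mathbb P(\widehat\theta_n\to\theta)=0\qquad\text{for every }\widehat\theta_0\ne\theta.$$
The first two results show that neither the moment nor the rate in Theorem 3.1 can be improved.

**Theorem 4.1.** *Let $\psi:[0;\infty[\to[0;\infty[$ be nondecreasing, with $\psi(r)=o(r)$ at infinity. Every deterministic sequence of positive steps fails on some model satisfying (H1) to (H3) and $\mathbb E[\psi(D)]<\infty$.*

**Theorem 4.2.** *Suppose that a deterministic sequence of positive steps fails on no bounded scale model. Then, in the scale model where $A$ is uniform on $[1;2]$, and for $\widehat\theta_0\ne\theta$,*
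$$\frac1n\log|\widehat\theta_n-\theta|\longrightarrow0\qquad\text{a.s.}$$

The next result shows that the restarts cannot be dispensed with. Each of its parts covers all the steps allowed in [6].

**Theorem 4.3.** *Let $(\gamma_n)$ be a deterministic sequence of positive steps.*

*(i) If it is nonincreasing, it fails on a scale model such that $\mathbb E[D^p]<\infty$ for all $0<p<2$.*

*(ii) If it tends to zero, then for each $0<p<2$ it fails on a model satisfying (H1) to (H3) and $\mathbb E[D^p]<\infty$.*

Finally, let $(\mathcal F_n)$ be any filtration such that $X_n$ is $\mathcal F_n$-measurable and independent of $\mathcal F_{n-1}$. The steps are *predictable* if each $\gamma_n$ is a real $\mathcal F_{n-1}$-measurable variable. They may thus be negative or randomized, and they may use the past, the law of $\varepsilon$ and even $\theta$.

**Theorem 4.4.** *Assume (H1) and (H2), and that the law of $A(t,X)$ is atomless for all $t\ne\theta$. Suppose that for some $\delta>0$ and all $0<|t-\theta|\le\delta$, we have $A(t,X)\ge0$ and*
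$$r\longmapsto r\,\mathbb P\big(A(t,X)>r^2\big)\quad\text{is nondecreasing on }]0;\infty[.\tag{4.1}$$
*Then all predictable steps fail.*

**Remark 4.1.** The scale model with a standard Cauchy variable $\varepsilon$ satisfies (4.1), since $r\arctan(1/r)$ is increasing. Hence $o(1/r)$ cannot be replaced by $O(1/r)$ in the tail condition (3.3).

**Remark 4.2.** These lower bounds concern the recursion (2.1). They do not cover clipped or normalized updates, whose step depends on the current observation. Nor are they information bounds: in a scale model, one pair determines $\theta$.

The proofs are given in Section 7.

## 5. EXAMPLES

We return to the two transformations considered in [6], with $0<a<\theta<b$. The Box-Cox transformation is $\varphi_t(x)=(x^t-1)/t$ on $]1;\infty[$. The arcsinh transformation is $\varphi_t(x)=\sinh^{-1}(tx)/t$ on $\mathbb R$.

**Corollary 5.1.** *(i) For both transformations, the conclusions of Theorem 3.1 hold as soon as $0<\mathbb E|\varepsilon|^p<\infty$ for some $p>1$.*

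*(ii) For the Box-Cox transformation with $\mathbb P(\varepsilon>r)=r^{-\alpha}$ for $r\ge1$, where $0<\alpha<1$, all predictable steps fail.*

*Proof.* For the Box-Cox transformation, $g_t(x)=(1+tx)^{1/t}$ and
$$-\partial g_t(x)=t^{-2}g_t(x)\,q(tx),\qquad q(u)=\log(1+u)-\frac u{1+u}.$$
The function $q$ is positive and increasing on $]0;\infty[$, so $A>0$. Since $1+tX\le(b/\theta)\varepsilon^\theta$, we have for small $\delta$
$$D_\delta\le C\varepsilon^{\theta/(\theta-\delta)}(1+\log\varepsilon).$$
For the arcsinh transformation, $\partial g_t(x)=t^{-2}(tx\cosh tx-\sinh tx)$ has the sign of $x$, so $A(t,x)>0$ for $x\ne0$. Since $\exp(\theta|X|)\le1+2\theta|\varepsilon|$,
$$D_\delta\le C(1+|\varepsilon|)^{1+\delta/\theta}\log(2+|\varepsilon|).$$
In both cases $D_\delta$ is integrable for small $\delta$, which proves (i).

In (ii), $\mathbb P(X>x)=g_\theta(x)^{-\alpha}$. For $t\le\theta/\alpha$,
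$$\frac d{dx}\log\big(g_t(x)g_\theta(x)^{-\alpha}\big)=\frac1{1+tx}-\frac\alpha{1+\theta x}\ge0.$$
Thus $|\partial g_t(x)|\,\mathbb P(X>x)$ is nondecreasing in $x$ for these $t$. By (2.2), so is $\sqrt{A(t,x)}\,\mathbb P(X>x)$. Moreover, for every $t$, the map $x\mapsto\sqrt{A(t,x)}$ is an increasing bijection of $]0;\infty[$. Hence $A(t,X)$ is atomless, and the substitution $r=\sqrt{A(t,x)}$ gives (4.1) near $\theta$. Theorem 4.4 applies. ∎

With the values $a=1/10$ and $\theta=1$ used in [6], the condition $\mathbb E[D^4]<\infty$ forces $\mathbb E[\varepsilon^{40}]<\infty$ in the Box-Cox model. Corollary 5.1 replaces $40$ by any number greater than $1$, and shows that no number less than $1$ will do. We leave the Box-Cox case $\alpha=1$ open.

## 6. PROOFS OF THE CONVERGENCE RESULTS

In this section $\mathcal F_n=\sigma(X_1,\dots,X_n)$. Logarithms and their expectations may equal $-\infty$.

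### 6.1. A lemma on Euler's product

Put $L_N(r)=\sum_{k=1}^N\log|1-r^2/k^2|$.

**Lemma 6.1.** *Let $R\ge0$ satisfy $\mathbb P(R>0)>0$ and $r\,\mathbb P(R>r)\to0$. Then $\limsup_N\mathbb E[L_N(R)]<0$.*

*Proof.* We first show that for all $r\ge0$,
$$L_N(r)\le10N\log(1+r^2/N^2).\tag{6.1}$$
If $r\le N/2$, then (1.1) gives
$$L_N(r)\le-\sum_{k>N}\log\Big(1-\frac{r^2}{k^2}\Big)\le\frac{4r^2}{3N}\le\frac53N\log\Big(1+\frac{r^2}{N^2}\Big).$$
If $r>N/2$, we use $|1-r^2/k^2|\le(N/k)^2(1+r^2/N^2)$ and $N^N/N!\le e^N$ to get
$$L_N(r)\le2N+N\log(1+r^2/N^2).$$
As $\log(5/4)>2/9$, (6.1) follows.

The function $h(r)=r\,\mathbb P(R>r)$ is bounded and tends to zero. Therefore
$$N\,\mathbb E\log\Big(1+\frac{R^2}{N^2}\Big)=\int_0^\infty\frac{2h(Nu)}{1+u^2}\,du\longrightarrow0.$$
Fatou's lemma, applied to the difference of the two sides of (6.1), now yields
$$\limsup_N\mathbb E[L_N(R)]\le\mathbb E\log\Big|\frac{\sin\pi R}{\pi R}\Big|<0,$$
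where the quotient equals $1$ at $R=0$. ∎

### 6.2. Proof of Theorems 3.1 and 3.2

**Step 1. A quadratic run contracts near $\theta$.** We may assume that $[\theta-\delta_0;\theta+\delta_0]\subset[a;b]$. Let $\bar A(x)=2\sup_{|t-\theta|\le\delta_0}|\partial g_t(x)|^2$. For $0<\delta\le\delta_0$, put
$$u_k(x)=\log\Big(1+\frac{\bar A(x)}{k^2}\Big),\qquad y_k(x)=\sup_{|t-\theta|\le\delta}\log\Big|1-\frac{A(t,x)}{k^2}\Big|.$$
Then $y_k\le u_k$, and $u_k(X)$ is integrable. Under the assumptions of either theorem, Lemma 6.1 applies to $R=\sqrt{A(\theta,X)}=\sqrt2\,|\partial g_\theta(X)|$.

For Theorem 3.1, set $N^*=\infty$. We have
$$\sum_{k\ge1}u_k\le\int_0^\infty\log(1+\bar A/s^2)\,ds=\pi\sqrt{\bar A},$$
which is integrable. We can therefore fix $N$ such that
$$\mathbb E[L_N(R)]+\sum_{N<k\le N^*}\mathbb E[u_k(X)]<0.\tag{6.2}$$
For Theorem 3.2, set $N^*=N$. Then (6.2) holds for every large $N$.

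As $\delta$ decreases to $0$, $y_k(X)$ decreases to $\log|1-R^2/k^2|$. By monotone convergence, we can fix $\delta$ and $\mu>0$ such that
$$\sum_{k\le N}\mathbb E[y_k(X)]+\sum_{N<k\le N^*}\mathbb E[u_k(X)]<-2\mu.\tag{6.3}$$

**Step 2. The estimator can be trapped.** Number the quadratic runs $j=1,2,\dots$, and let $X_{j,k}$ be the $k$-th observation of run $j$. Beyond the length of the run, complete this array with independent copies of $X$. Define
$$Z_j=\sum_{k\le N}y_k(X_{j,k})+\sum_{N<k\le N^*}u_k(X_{j,k}),\qquad\bar Z_j=\sum_{k\le N^*}u_k(X_{j,k}).$$
The pairs $(Z_j,\bar Z_j)$ are independent and identically distributed. They satisfy $Z_j\le\bar Z_j$, $\mathbb E[\bar Z_j]<\infty$ and, by (6.3), $\mathbb E[Z_j]<-2\mu$.

Let $W_i$ be the sum of $u_1(X_n)$ over the harmonic run of stage $i$. Since $\mathbb E[W_i]\le i\,\mathbb E[u_1(X)]$, Markov's inequality and the Borel-Cantelli lemma give
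$$\bar W_i=\sum_{l>i}(W_l-\mu2^{l-1})_+\le\bar W_0<\infty\qquad\text{a.s.}$$
Let $\tau_i$ be the time at which that harmonic run ends, and let $j(n)$ be the number of quadratic runs completed at time $n$. From now on, $i$ is so large that $N_i\ge N$.

If $|\Delta_k|\le\delta$ for $\tau_i\le k<n$, then (2.3) gives
$$|\Delta_n|\le|\Delta_{\tau_i}|\exp\Big(\bar W_i+\sum_{j(\tau_i)<j\le j(n)}(Z_j+\mu)+\bar Z_{j(n)+1}\Big).\tag{6.4}$$
Indeed, a completed quadratic run contributes at most $Z_j$ to the exponent, and an unfinished one at most $\bar Z_j$. The harmonic run of a stage $l>i$ contributes at most $W_l$, and it is preceded by the $2^{l-1}$ completed quadratic runs of stage $l-1$.

By the strong law of large numbers, and since $\bar Z_j/j\to0$, the variable
$$\Xi_i=\sup_{J\ge j(\tau_i)}\Big(\sum_{j(\tau_i)<j\le J}(Z_j+\mu)+\bar Z_{J+1}\Big)$$
is almost surely finite. Its law does not depend on $i$. Hence there is $K>0$ such that $\mathbb P(\bar W_i+\Xi_i\le K)\ge1/2$ for all $i$. This event is independent of $\mathcal F_{\tau_i}$.

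Let $E$ be the event that $|\Delta_n|\le\delta$ for all large $n$. Induction on $n$ in (6.4) shows that
$$\mathbb P(E\mid\mathcal F_{\tau_i})\ge\tfrac12\qquad\text{on }\{|\Delta_{\tau_i}|\le\delta e^{-K}\}.\tag{6.5}$$

**Step 3. The estimator is trapped almost surely.** For an integer $\kappa\ge2$, the function
$$t\mapsto\mathbb P(1/\kappa<A(t,X)<\kappa)$$
is lower semicontinuous by Fatou's lemma. The sets where it exceeds $1/\kappa$ are open in $[a;b]$ and increase with $\kappa$. They cover $[a;b]$ by (H3), so one of them equals $[a;b]$. Fix this $\kappa$.

Consider a harmonic run of length $m\ge\kappa$. Conditionally on the past, with probability at least $\kappa^{-m}$, all the values $A(\widehat\theta_{n-1},X_n)$ of the run lie in $]1/\kappa;\kappa[$. The error at the end of the run is then at most
$$(b-a)\prod_{k=\kappa}^m\Big(1-\frac1{\kappa k}\Big).$$
Fix a power of two $m$ for which this is at most $\delta e^{-K}$. There are infinitely many $i$ with $m_i=m$, and for these (6.5) gives
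$$\mathbb P(E\mid\mathcal F_{\tau_i-m})\ge\kappa^{-m}/2\qquad\text{a.s.}$$
By Lévy's zero-one law, the left-hand side tends to $\mathbf 1_E$. Thus $\mathbb P(E)=1$.

**Step 4. The rate.** On $E$, inequality (6.4) holds for some $i$ and all $n\ge\tau_i$. By the strong law, $|\Delta_n|\le\exp(-\mu j(n))$ for large $n$. In particular $\Delta_n\to0$.

If step $n$ belongs to a stage $l\ge2$, then $j(n)\ge2^{l-1}$ and $n\le2^{l+2}N_l\le2^{l+2}N_n$. Hence $j(n)\ge n/(8N_n)$, which proves both theorems. ∎

### 6.3. Proof of Proposition 3.3

Let $\bar A_n=2\sup_{t\in[a;b]}|\partial g_t(X_n)|^2$. This variable is integrable, so $\bar A_n/n\to0$ almost surely and
$$\sum_n n^{-2}\,\mathbb E[\bar A_n^2\mathbf 1_{\{\bar A_n\le n\}}]<\infty.$$
Put $A_n'=A(\widehat\theta_{n-1},X_n)\mathbf 1_{\{\bar A_n\le n\}}$ and
$$\xi_n=\Delta_{n-1}^2\Big(\frac{(A_n')^2}{n^2}-\frac2n\big(A'_n-\mathbb E[A_n'\mid\mathcal F_{n-1}]\big)\Big).$$
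The series $\sum\xi_n$ converges almost surely, by the preceding bound and the martingale convergence theorem. By (2.3), for large $n$,
$$\Delta_n^2\le\Delta_{n-1}^2-\frac2n\big(\Delta_{n-1}M'(\widehat\theta_{n-1})+o(1)\big)+\xi_n.$$
Fix $\eta>0$. As $M'$ is continuous, there is $c>0$ such that $\Delta_n^2\le\Delta_{n-1}^2-c/n+\xi_n$ whenever $n$ is large and $\Delta_{n-1}^2\ge\eta$. Hence $\Delta_n^2<\eta$ infinitely often. Since $\Delta_n-\Delta_{n-1}\to0$ and $\sum\xi_n$ converges, it follows that $\limsup\Delta_n^2\le\eta$. ∎

## 7. PROOFS OF THE LOWER BOUNDS

Except in Section 7.5, the steps are deterministic and positive. We write
$$B_n(d)=\sum_{k=1}^n\min(d^2\gamma_k,1),\qquad B_n=B_n(1),\qquad\Phi(s)=|1-s|^{-1/2}.$$
Let $U$ be uniform on $[1;2]$. For all $s\ge0$,
$$\mathbb E[\Phi(sU)]\le1+20\min(s,1).\tag{7.1}$$
For $s\le1/4$, this follows from $\Phi(v)\le1+v$ on $[0;1/2]$. For $s\ge1/4$, the left-hand side is $s^{-1}\int_s^{2s}\Phi\le2\sqrt{2/s}<6$.

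### 7.1. Scale models and proof of Theorem 4.2

In a scale model, put $A_k=\varepsilon_k^2/2$ and $S_n=\sum_{k\le n}\log|1-\gamma_kA_k|$. Let $\widehat\theta_0\ne\theta$. As $A$ is atomless, almost surely every $S_n$ is finite and no $\Delta_n$ vanishes. If $\widehat\theta_n\to\theta$, then (2.3) is eventually an equality, and so $S_n\to-\infty$. Consequently,
$$\text{the steps fail as soon as}\quad\limsup_n\mathbb P(S_n\ge0)=1.\tag{7.2}$$
If $(B_n)$ is bounded, then $\sum\gamma_n<\infty$. Taking $A=U/(4\sup_n\gamma_n)$ makes $S_n$ converge to a finite limit, so the steps fail on a bounded scale model. **In the proofs of Theorems 4.1 to 4.3, we may therefore assume that $B_n\to\infty$.**

The next lemma shows that a sequence which works on all bounded scale models must contain many small steps.

**Lemma 7.1.** *There is an absolute constant $c_0>0$ with the following property. If the steps fail on no bounded scale model, then for every $d\ge1$ and all $n$ large enough,*
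$$B_n(d)\ge c_0\,d\,B_n.$$

*Proof.* Let $Y$ be independent of $U$, with $\mathbb P(Y>r)=1/r$ for $r\ge1$. Put
$$\Lambda(s)=\mathbb E\log|1-sY^2|,\qquad\Lambda_0(s)=\mathbb E\log|1-sU|.$$
Direct integration gives
$$\Lambda(v^2)=v\int_v^\infty\frac{\log|1-x^2|}{x^2}\,dx=(1+v)\log(1+v)+(1-v)\log|1-v|.$$
This equals $\sum_{k\ge1}v^{2k}/(k(2k-1))$ for $v\le1$, and it is increasing for $v\geq1$. Thus $\Lambda(s)\ge\min(s,1)$.

Both $\Lambda$ and $\Lambda_0$ are continuous, are $O(s)$ at zero, and equal $\log s+O(1)$ at infinity. Hence $|\Lambda(s)-\Lambda_0(s)|\le C_1\min(s,1)$ for an absolute constant $C_1$.

Consider the bounded scale model with
$$A=Y^2\mathbf 1_{\{Y\le d\}}+d^2U\mathbf 1_{\{Y>d\}}.$$
Given $Y>d$, the variable $Y/d$ has the law of $Y$. Therefore
$$\mathbb E\log|1-\gamma A|=\Lambda(\gamma)+\frac1d(\Lambda_0-\Lambda)(d^2\gamma),$$
and so $\mathbb E[S_n]\ge B_n-C_1B_n(d)/d$.

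The variance of $\log|1-\gamma A|$ is $O(\gamma^2)$ for $\gamma\le1/(4d^2)$. For larger $\gamma$, it equals the variance of $\log|\gamma^{-1}-A|$, which is bounded because $A$ is bounded and has a bounded density. Thus $\operatorname{Var}(S_n)\le C(d)B_n$.

Take $c_0=1/(2C_1)$. If $B_n(d)<c_0dB_n$ for infinitely many $n$, Chebyshev's inequality gives $\mathbb P(S_n<0)\le4C(d)/B_n\to0$ along these $n$. The steps then fail by (7.2), a contradiction. ∎

*Proof of Theorem 4.2.* As $B_n(d)\le n$ for every $d$, Lemma 7.1 gives $B_n=o(n)$. Let $V_n=|\Delta_n|^{-1/2}\ge1$. We have $V_{n+1}\le1+V_n\Phi(\gamma_{n+1}A_{n+1})$. By (7.1),
$$\mathbb E[V_n]\le(V_0+n)\exp(20B_n)=\exp(o(n)).$$
Markov's inequality and the Borel-Cantelli lemma give $n^{-1}\log V_n\to0$ almost surely. ∎

### 7.2. Oscillating deformations

We now build deformations that turn small steps against the algorithm. Fix $\rho\in\,]1/2;1[$, and let $Q$ satisfy $\mathbb P(Q>s)=s^{-\rho}$ for $s\ge1$.

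**Lemma 7.2.** *There are an integer $m$ and a constant $C_2$, depending only on $\rho$, with the following property. For each $\eta\in\,]0;1]$, there are $C^1$ functions $G_{\eta,1},\dots,G_{\eta,m}$ on $[-1;1]$, with $G_{\eta,i}(0)=0$ and $|G_{\eta,i}'|\le C_2$, such that $A_{\eta,i}(t)=2G'_{\eta,i}(t)G_{\eta,i}(t)/t$ satisfies, for all $t\ne0$ and $s>0$,*
$$\sum_{i=1}^m\Big(\mathbb E\big[\Phi(sQA_{\eta,i}(t))\big]-1\Big)\le-\min(s|t|^\eta,1).\tag{7.3}$$

*Proof.* There is a constant $C$, depending only on $\rho$, such that for all $\lambda\geq0$,
$$\mathbb E[\Phi(-\lambda Q)]\le1-\tfrac14\min(\lambda,1)^\rho,\qquad\mathbb E[\Phi(\lambda Q)]\le1+C\min(\lambda,1)^\rho.\tag{7.4}$$
The first bound holds because $\Phi(-v)\le1$ for $v\ge0$ and $\Phi(-v)\le3/4$ for $v\ge1$. For the second, note that $\Phi\le1$ on $[2;\infty[$, which settles the case $\lambda\ge2$. For $\lambda<2$,
$$\mathbb E[\Phi(\lambda Q)]-1\le\lambda^\rho\int_0^2(\Phi(v)-1)v^{-1-\rho}\,dv,$$
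and the integral is finite since $\rho<1$.

Let $w$ be the $1$-periodic function defined by $w(0)=0$ and
$$w'(u)=-4+8m\sin^2(\pi mu)\mathbf 1_{[0;1/m]}(u),\qquad0\le u\le1.$$
The right-hand side has integral zero, so $w$ is well defined and $C^1$. Moreover $|w|\le4$. For $t\neq0$, put
$$G_{\eta,i}(t)=t\,|t|^{\eta/2}\exp\Big(\tfrac12w\big(\log|t|+i/m\big)\Big).$$
With $w$ and $w'$ evaluated at $\log|t|+i/m$, we have
$$G'_{\eta,i}(t)=\tfrac12|t|^{\eta/2}e^{w/2}(2+\eta+w'),\qquad A_{\eta,i}(t)=|t|^\eta e^{w}(2+\eta+w').$$
Thus $G_{\eta,i}$ extends to a $C^1$ function vanishing at $0$, and we can take $C_2=4me^2$.

For fixed $t\ne0$, all indices $i$ but one have $w'=-4$, and so $A_{\eta,i}(t)\le-e^{-4}|t|^\eta$. The remaining index has $A_{\eta,i}(t)\le8me^4|t|^\eta$. Put $v=\min(s|t|^\eta,1)$. By (7.4), the left-hand side of (7.3) is at most
$$\Big(-\frac{m-1}4e^{-4\rho}+C(8me^4)^\rho\Big)v^\rho.$$
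Since $\rho<1$, this is at most $-v^\rho\le-v$ when $m$ is large enough. ∎

**Lemma 7.3.** *Suppose that there are $d_j\ge1$, $p_j>0$ and positive integers $n_j\to\infty$ such that*
$$\sum_{j\ge1}p_j<1\qquad\text{and}\qquad p_jB_{n_j}(d_j)\ge jB_{n_j}.\tag{7.5}$$
*Then the steps fail on a model satisfying (H1) to (H3) in which, for every nonnegative nondecreasing $\psi$,*
$$\mathbb E[\psi(D)]\le\psi(1)+\sum_{j\ge1}p_j\,\mathbb E\big[\psi(C_2d_j\sqrt Q)\big].\tag{7.6}$$

*Proof.* Take $[a;b]=[-1;1]$ and $\theta=0$. Put $\delta_j=22^{-4n_j}$, and define $\eta_j\in\,]0;1]$ by $\delta_j^{\eta_j}=1/2$. Choose a random function $G$ as follows, the choice being independent of $U$ and $Q$:

- with probability $1-\sum_jp_j$, take $G(t)=t\sqrt{U/2}$;
- with probability $p_j/m$, for $j\ge1$ and $1\le i\le m$, take $G=d_j\sqrt Q\,G_{\eta_j,i}$.

**Construction of the model.** We can write $G=RF_K$, where $(F_k)$ is a countable family of deterministic $C^1$ functions vanishing at $0$, $K$ is a random index and $R>0$. After including $\lceil R\rceil$ in the index, we may assume that $R\le r_K$ for some constants $r_k$.

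Choose consecutive disjoint intervals $J_k$ of length at least one. Let $\beta_k$ be the tent function of height $r_k$ supported on $J_k$. We take $J_k$ so long that the slopes of $\beta_k$ are at most $1/(2\sup|F_k|)$ in absolute value. Define
$$g_t(x)=x+\sum_k\beta_k(x)F_k(t).$$
The sum is $1/2$-Lipschitz in $x$. Hence $g_t$ is an increasing bijection of $\mathbb R$, and $\varphi_t=g_t^{-1}$ satisfies (H1) and (H2). Also, $g_0$ is the identity.

Let $X=\varepsilon$ be the leftmost point of $J_K$ at which $\beta_K$ equals $R$. Then $g_t(X)-\varepsilon=G(t)$, which gives (7.6). For $t\ne0$, $A(t,X)$ equals $U$ in the first case above and $d_j^2QA_{\eta_j,i}(t)$ in the second. In the first case $A(0,X)=U$ too, so (H3) holds. By (7.1) and (7.3), for $t\ne0$ and $\gamma>0$,
$$\mathbb E[\Phi(\gamma A(t,X))]\le1+20\min(\gamma,1)-\frac1m\sum_{j\geq1}p_j\min(\gamma d_j^2|t|^{\eta_j},1).\tag{7.7}$$

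**Failure of the steps.** Let $\widehat\theta_0\ne0$ and $V_n=|\widehat\theta_n|^{-1/2}\ge1$. Then
$$V_{n+1}=\max\Big(1,\ V_n\Phi\big(\gamma_{n+1}A(\widehat\theta_n,X_{n+1})\big)\Big).$$
By (7.7) and induction, $V_n$ is almost surely finite and $\mathbb E[V_n]\le22^nV_0$. Markov's inequality gives
$$\mathbb P\Big(\min_{n\le n_j}|\widehat\theta_n|<\delta_j\Big)\le2V_0\,22^{-n_j}.\tag{7.8}$$
Fix an integer $\ell$. For $n\ge\ell$, let $E_{n,j}$ be the event that $\delta_j\le|\widehat\theta_k|<1$ for all $\ell\le k\le n$. On this event $|\widehat\theta_n|^{\eta_j}\ge1/2$. On $E_{n+1,j}$, the projection is inactive at time $n+1$. Keeping only the $j$-th term of the sum in (7.7), we obtain
$$\mathbb E[V_{n+1}\mathbf 1_{E_{n+1,j}}]\le\mathbb E[V_n\mathbf 1_{E_{n,j}}]\exp\Big(20\min(\gamma_{n+1},1)-\frac{p_j}{2m}\min(d_j^2\gamma_{n+1},1)\Big).$$
We iterate from $\ell$ to $n_j$ and use (7.5). For large $j$, this gives
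$$\mathbb P(E_{n_j,j})\le22^\ell V_0\exp\Big(\ell+\Big(20-\frac j{2m}\Big)B_{n_j}\Big).$$
This bound and (7.8) both tend to zero as $j\to\infty$. Therefore
$$\mathbb P\big(|\widehat\theta_k|<1\text{ for all }k\ge\ell\big)=0.$$
As $\ell$ is arbitrary, almost surely $|\widehat\theta_n|=1$ infinitely often. ∎

### 7.3. Proof of Theorem 4.1

If the steps fail on a bounded scale model, there is nothing to prove. Otherwise Lemma 7.1 applies.

Take $\rho=3/4$, so that $\mathbb E[\sqrt Q]<\infty$. Since $\psi(r)=o(r)$ and $\psi(r)\le C(1+r)$, dominated convergence gives $\mathbb E[\psi(C_2d\sqrt Q)]=o(d)$ as $d\to\infty$. We can thus choose $d_j$ so large that $p_j=j/(c_0d_j)$ satisfies
$$p_j\big(1+\mathbb E[\psi(C_2d_j\sqrt Q)]\big)\le2^{-j-1}.\tag{7.9}$$
By Lemma 7.1, (7.5) holds if each $n_j$ is large enough. Lemma 7.3 provides the required model. ∎

### 7.4. Proof of Theorem 4.3

*(i)* If $\gamma_n$ tends to a limit $\gamma_\infty>0$, take $A=2U/\gamma_\infty$. Then $S_n\ge0$ and (7.2) applies.

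Otherwise, $\Gamma_n=\sum_{k\le n}\gamma_k$ satisfies $\Gamma_n\to\infty$ and $\Gamma_n/n\to0$. We claim that for every $s\in\,]0;1[$,
$$\liminf_n\frac{\Gamma_n}{n\gamma_n^s}=0.\tag{7.10}$$
If not, $\gamma_n\le C(\Gamma_n/n)^{1/s}$ for some $C$. Then $\gamma_n/\Gamma_n=o(1/n)$, and so $\log\Gamma_n=o(\log n)$. It follows that $\gamma_n\le n^{-1/s+o(1)}$ is summable, which contradicts $\Gamma_n\to\infty$.

Set $\lambda_0=1$. By (7.10), we can choose $n_1<n_2<\cdots$ inductively so that
$$\lambda_j=\frac3{\gamma_{n_j}}\qquad\text{and}\qquad p_j=\frac{j\lambda_{j-1}\Gamma_{n_j}}{n_j}$$
satisfy $\lambda_j\ge\lambda_{j-1}$ and $p_j\lambda_j^{j/(j+1)}\le2^{-j-1}$. Put $p_0=1-\sum_{j\ge1}p_j>0$. Consider the scale model with $A=\lambda_JU$, where $J$ is independent of $U$ and $\mathbb P(J=j)=p_j$. Then $\mathbb E[A^s]<\infty$ for all $0<s<1$, that is, $\mathbb E[D^p]<\infty$ for all $0<p<2$.

Let $k\le n_j$. On $\{J\ge j\}$, monotonicity of the steps gives $\gamma_kA\ge3$, so $\Phi(\gamma_kA)\le3/4$. On $\{J<j\}$, we use (7.1). Hence
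$$\mathbb E[\Phi(\gamma_kA)]\le1+20\lambda_{j-1}\gamma_k-p_j/4.$$
By independence,
$$\mathbb P(S_{n_j}<0)\le\mathbb E\big[e^{-S_{n_j}/2}\big]\le\exp\big((20-j/4)\lambda_{j-1}\Gamma_{n_j}\big)\longrightarrow0.$$
The steps fail by (7.2).

*(ii)* Since $\gamma_n\to0$ and $B_n\to\infty$, we have $B_n(d)/B_n\to d^2$ for every $d$. Take $\psi(r)=r^p$ and $\max(1,p)/2<\rho<1$. Then $\mathbb E[\psi(C_2d\sqrt Q)]=O(d^p)=o(d^2)$. Choose $d_j$ so large that $p_j=2j/d_j^2$ satisfies (7.9). Condition (7.5) holds if each $n_j$ is large enough, and Lemma 7.3 concludes. ∎

### 7.5. Proof of Theorem 4.4

**Lemma 7.4.** *Let $R\ge0$ be a random variable such that $h(r)=r\,\mathbb P(R>r)$ is nondecreasing, and put $\xi=\log|1-R^2|$. For all $y\ge0$,*
$$\mathbb E\big[(3+y-\xi)\mathbf 1_{\{\xi\le y\}}\big]\le3+y.$$

*Proof.* Put $r_0=\sqrt{1+e^y}$, so that $\{\xi>y\}=\{R>r_0\}$. On this event, replace $R$ by $r_0Y$, where $Y$ is independent of $R$ and $\mathbb P(Y>r)=1/r$ for $r\geq1$. This does not change the expectation to be bounded. The new function $h$ is still nondecreasing, and it is constant on $[r_0;\infty[$. For $z\ge0$,
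$$\mathbb P(\xi>y+z)=\sqrt{\frac{1+e^y}{1+e^{y+z}}}\ \mathbb P(\xi>y)\le\sqrt2\,e^{-z/2}\,\mathbb P(\xi>y).$$
Since $2\sqrt2<3$, integration in $z$ gives
$$\mathbb E[\xi\mathbf 1_{\{\xi>y\}}]\le(3+y)\,\mathbb P(\xi>y).\tag{7.11}$$

For $0<\eta<1$, let $\mathcal I_\eta=\{r>0:|r^2-1|>\eta\}$. The function $h$ is bounded, and $(h(r)-h(1))/(r^2-1)\ge0$. By Fubini's theorem,
$$\mathbb E[\max(\xi,\log\eta)]=\int_{\mathcal I_\eta}\frac{2h(r)}{r^2-1}\,dr\ge h(1)\int_{\mathcal I_\eta}\frac{2\,dr}{r^2-1}=2h(1)\log\frac{1+\sqrt{1+\eta}}{1+\sqrt{1-\eta}}\ge0.$$
Letting $\eta$ decrease to zero, we get $\mathbb E[\xi]\ge0$. Together with (7.11), this yields
$$-\mathbb E[\xi\mathbf 1_{\{\xi\le y\}}]\le(3+y)\,\mathbb P(\xi>y),$$
which is the claim. ∎

We can now prove Theorem 4.4. Decrease $\delta$ so that $[\theta-\delta;\theta+\delta]\subset\,]a;b[$, and let $\widehat\theta_0\ne\theta$. The steps are predictable and $A(t,X)$ is atomless for $t\ne\theta$. By induction, almost surely no $\Delta_n$ vanishes.

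Fix $\ell$ and define, for $n\ge\ell$,
$$V_n=\Big(3+\log\frac\delta{|\Delta_n|}\Big)\mathbf 1_{\{|\Delta_k|\le\delta\text{ for all }\ell\le k\le n\}}.$$
If $V_n=0$ or $\gamma_{n+1}\le0$, then $V_{n+1}\le V_n$. Otherwise, put
$$y=\log\frac{\delta}{|\Delta_n|},\qquad R=\sqrt{\gamma_{n+1}A(\widehat\theta_n,X_{n+1})}.$$
In the notation of Lemma 7.4, $V_n=3+y$ and $V_{n+1}=(3+y-\xi)\mathbf 1_{\{\xi\le y\}}$. Condition (4.1) is preserved when $A$ is multiplied by a positive constant, so the lemma applies conditionally on $\mathcal F_n$. Thus in all cases
$$\mathbb E[V_{n+1}\mid\mathcal F_n]\le V_n.$$
On each event $\{V_\ell\le K\}$, the sequence $(V_n)$ is a nonnegative supermartingale. Hence it almost surely has a finite limit. However, if $\widehat\theta_n\to\theta$, then $V_n\to\infty$ for some $\ell$. Therefore $\mathbb P(\widehat\theta_n\to\theta)=0$. ∎

## REFERENCES

[1] N. Agarwal, S. Goel and C. Zhang. Acceleration via fractal learning rate schedules. arXiv:2103.01338, 2021.

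[2] J. M. Altschuler and P. A. Parrilo. Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790, 2024.

[3] R. P. Boas. *Entire Functions*. Academic Press, 1954.

[4] G. E. P. Box and D. R. Cox. An analysis of transformations. *J. Roy. Statist. Soc. Ser. B*, 26, 1964.

[5] P. Diaconis and D. Freedman. Iterated random functions. *SIAM Review*, 41, 1999.

[6] P. Fraysse, H. Lescornel and J.-M. Loubes. A Robbins-Monro procedure for the estimation of parametric deformations on random variables. arXiv:1302.0110, 2013.

[7] M. Gürbüzbalaban, Y. Hu, U. Şimşekli and L. Zhu. Cyclic and randomized stepsizes invoke heavier tails in SGD than constant stepsize. arXiv:2302.05516, 2023.

[8] M. Gürbüzbalaban, U. Şimşekli and L. Zhu. The heavy-tail phenomenon in SGD. arXiv:2006.04740, 2020.

[9] Z. Kalousek. Steepest descent method with random step lengths. *Found. Comput. Math.*, 17, 2017.

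[10] H. J. Kushner and G. G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Second edition, Springer, 2003.

[11] X. Li, Q. Lei, Z. Wei and W. B. Wu. Exact tail laws for nonlinear SGD with infinite-variance gradients. arXiv:2610.23750, 2026.

[12] I. Loshchilov and F. Hutter. SGDR: stochastic gradient descent with warm restarts. *ICLR*, 2017.

[13] V. H. Nascimento and A. H. Sayed. On the learning mechanism of adaptive filters. *IEEE Trans. Signal Process.*, 48, 2000.

[14] H. H. Nguyen, Q. Nguyen, A. D. Nguyen and S. T. Maguluri. Almost sure convergence of nonlinear stochastic approximation: an interplay of noise and step size. arXiv:2602.10580, 2026.

[15] H. Robbins and S. Monro. A stochastic approximation method. *Ann. Math. Statist.*, 22, 1951.

[16] S. Singh, A. Mishra and S. Raut. Same loss, same noise, opposite schedules: noise structure and optimizer normalization jointly determine whether learning-rate cooldown helps. arXiv:2607.12360, 2026.

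[17] H. Wang, M. Gürbüzbalaban, L. Zhu, U. Şimşekli and M. A. Erdogdu. Convergence rates of stochastic gradient descent under infinite noise variance. arXiv:2102.10346, 2021.

[18] D. Young. On Richardson's method for solving linear systems with positive definite matrices. *J. Math. and Phys.*, 32, 1953.
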